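# MATCHING THE BEST POLYHEDRAL OR SEMIALGEBRAIC DUAL SOLUTION OF A GIVEN SIZE, FOR ACYCLIC SHORTEST PATHS WITH A FIXED NUMBER OF RESOURCES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the shortest path problem with resource windows on an acyclic network, with a fixed number $L$ of resources and integer data written in binary. A dual solution proves a lower bound by giving, at each node, a set of labels closed under extension. For any $k$, our algorithm finds a dual solution at least as good as **every** dual solution that can be described by $k$ linear inequalities, in expected time polynomial in $k$ and the input length. Neither the slopes nor the positions of these inequalities are known to it, and no convexity or monotonicity is assumed. If some $k$ inequalities prove the optimal value and also rule out all non-optimal paths, it returns an optimal path. Such dual solutions can be exponentially smaller than those built from dominance and Lagrangian bounds. The search for a bound extends to real labels, polynomial extension rules and polynomial inequalities of fixed degree, in time also polynomial in the length of their coefficients.

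## RÉSUMÉ

Pour un réseau acyclique et un nombre fixé de ressources, nous calculons une solution duale au moins aussi bonne que toute solution duale décrite par $k$ inégalités linéaires. Le temps espéré est polynomial en $k$ et en la taille des données. La méthode s'étend aux inégalités polynomiales de degré fixé, en temps polynomial aussi en la longueur de leurs coefficients.

---

The algorithm of Desrochers [DESR 86] raises a dual function at each node until it proves that the known paths are optimal. Its complexity is bounded in terms of the number of states, but his experiments showed that this number predicts the work poorly. The number of efficient labels is also a poor measure, since a single Lagrangian bound can make exponentially many of them irrelevant. A more intrinsic measure is the size of the simplest dual solution that proves the required bound. This measure is useful only if such a solution can be found without knowing its shape.

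We show that it can, up to a polynomial, on acyclic networks with a fixed number of resources. Theorem 2 treats arbitrary polyhedral dual solutions, including all piecewise linear dual functions, continuous or not. Theorem 3 treats semialgebraic ones of fixed degree.

## 1. THE PROBLEM

Let $G=(N,A)$ be an acyclic network with $n$ nodes, each lying on a path from the source $p$ to the sink $q$. Parallel arcs are allowed, and $h$ is the largest number of arcs on a path. Arc $e$ has a cost $c_e\in\mathbb Z$ and a consumption $d_e\in\mathbb N^L$. Node $j$ has integer windows $[a_j^\ell,b_j^\ell]$, $\ell=1,\dots,L$. An integer $W\ge2$, given with the instance, bounds the absolute values of the data and of the cost of every path.

Put $D=L+1$. The *labels* at node $j$ are the points of

$$\Gamma_j=\{(T,C)\in\mathbb Z^D:\ a_j\le T\le b_j,\ |C|\le W\}.$$

The initial label is $o=(a_p,0)$. The extension along $e=(i,j)$ is

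$$f_e(T,C)=(\max\{a_j,\,T+d_e\},\ C+c_e), \tag{1}$$

with the maximum taken coordinatewise. It is defined only when the result lies in $\Gamma_j$. If resources may not be wasted, the maximum is replaced by $T+d_e$. Unless stated otherwise, either model may be used.

A path from $p$ is feasible if all its successive extensions of $o$ are defined. The problem is to find the least cost $z^*$ of a feasible path to $q$, with $z^*=\infty$ if there is none. The multidimensional knapsack problem is a special case. Proving a lower bound is also a task in its own right: column generation stops when it has proved $z^*\ge0$ for the reduced costs.

A network with cycles whose feasible walks have at most $h$ arcs can be unrolled into layers. This multiplies the size of the network and of its dual solutions by $O(h)$. Our results then concern walks. They do not enforce elementarity, which makes the problem strongly NP-hard [DROR 94].

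Constant factors may depend on $L$. The constants in exponents written $O(\cdot)$ are absolute.

## 2. LITERATURE REVIEW

### Enumeration of labels

Labeling algorithms run in time polynomial in the number of states [DESR 86], or in the total number of efficient labels [MART 84]. They are strengthened by Lagrangian bounds [BEAS 89] and by bidirectional search [RIGH 06]. Multiobjective A* is optimal within a class of algorithms that share a given heuristic [MAND 10]. These guarantees take the bounding method as given. They do not compare with the best bounding argument for the instance.

### Refinement of a relaxation

State-space relaxation [CHRI 81] merges states to obtain a bound. Dynamic discretization discovery [BOLA 17] and adaptive partitioning [ROSS 26] refine such a relaxation, and are proved to converge finitely. Helber, Bachtler and Wüllner [HELB 26] seek the smallest discretization that removes the conflicts observed so far, which is an NP-hard problem. These refinement methods divide the resource axes into intervals.

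Our relaxation is what program verification calls a predicate abstraction, refined by counterexamples [CLAR 03]. Choosing few predicates that eliminate all known counterexamples was proposed in [CHAK 03]. Linear invariants of a prescribed shape can also be sought by solving a nonlinear system in all their coefficients [COLO 03]. This gives no polynomial bound in the number of inequalities.

### Search for short proofs

Finding a proof in time polynomial in the shortest one is called automating a proof system. It is NP-hard for resolution [ATSE 20]. For invariants of Boolean systems there are exponential lower bounds in a query model [FELD 20], and polynomial bounds under an extra condition on the boundary of the invariant [FELD 22]. We know of no earlier positive result for general polyhedral or semialgebraic dual solutions, even with one resource.

Our analysis uses the reweighting method of Clarkson [CLAR 95] and of Brönnimann and Goodrich [BRON 95], together with $\varepsilon$-nets [HAUS 87]. These tools are not new. The contribution is to treat cost as a coordinate of the state, and to reweight all possible inequalities in that space implicitly. A single relaxed path then gives information about every better dual solution, whatever its slopes.

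## 3. THE PRINCIPLES OF POLYHEDRAL DUAL SOLUTIONS

**Definition 1.** A family of sets $Q_j\subseteq\Gamma_j$ is *closed* if $f_e(x)\in Q_j$ whenever $e=(i,j)$, $x\in Q_i$ and $f_e(x)$ is defined. It is a *dual solution* if also $o\in Q_p$. Its *bound* is the least cost of a label in $Q_q$.

A dual solution contains the label of every feasible path, so its bound is at most $z^*$. A union of closed families is closed.

**Definition 2.** A *test* is a pair $(j,u)$, where $j$ is a node and $u$ is a real affine function on $\mathbb R^D$. It *separates* two labels at $j$ if $u>0$ holds at exactly one of them. For a set $H$ of tests, the *cells* at $j$ are the classes of labels of $\Gamma_j$ that no test of $H$ separates. The set $H$ *describes* a family if each member is a union of cells.

Thus any Boolean combination of the inequalities is allowed.

For example, let $F_j(T)$ be dual functions: $F_p(a_p)\le0$, and $F_j(T')\le F_i(T)+c_e$ whenever $e=(i,j)$ extends $T$ to $T'$. The sets $\{C\ge F_j(T)\}$ form a dual solution with bound at least $\min F_q$. If the functions are piecewise affine, it is described by the inequalities delimiting the pieces and one more test per piece. The dual functions of [DESR 86] are step functions, the case of zero slopes.

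**Definition 3.** A *trajectory* is a path $p=j_0,\dots,j_g=q$, with arcs $e_1,\dots,e_g$, together with labels $x_i,y_i\in\Gamma_{j_i}$ such that

$$x_0=o,\qquad x_i=f_{e_i}(y_{i-1})\quad(1\le i\le g).$$

Its *value* is the cost coordinate of $y_g$. A test *splits* the trajectory if it is located at some $j_i$ and separates $x_i$ from $y_i$. An *$H$-trajectory* is one that no test of $H$ splits. We write $z(H)$ for the least value of an $H$-trajectory, or $\infty$ if there is none.

An $H$-trajectory may therefore jump within its cell at each node, changing both its resources and its cost.

**Lemma 1.** *The largest bound of a dual solution described by $H$ is $z(H)$. In particular $z(H)\le z^*$.*

**Proof.** Let $H$ describe the dual solution $Q$. By induction, all labels of an $H$-trajectory belong to $Q$: extensions preserve membership because $Q$ is closed, and jumps because $Q_j$ is a union of cells. So the bound of $Q$ is at most $z(H)$.

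Conversely, let $Q_j$ consist of the labels at $j$ reachable from $o$ by extensions and jumps within cells. This is a dual solution described by $H$, and its bound is $z(H)$. Q.E.D.

**Definition 4.** A set $H$ is *decisive* if $z(H)=z^*$ and every $H$-trajectory of value $z^*$ follows an optimal feasible path.

Section 9 shows that $z(H)=z^*$ alone is not enough to find a path. We now check that the usual methods produce small sets of both kinds.

Suppose wastage is allowed. Consider a labeling run that retains $S$ labels of feasible paths. Suppose that $o$, and every defined extension of a retained label, either is at least a retained label of its node in all coordinates, or lies in a *fathoming family* $Z$. By this we mean a closed family whose members are also upward closed.

Two fathoming families are standard. In both, all labels of $Z_q$ cost more than a chosen threshold $K$.

* **Lagrangian bounds.** For $\lambda\ge0$, let $g_j$ be the distance from $j$ to $q$ for the lengths $c_e+\lambda\cdot d_e$. Take $Z_j=\{C+\lambda\cdot(T-b_q)+g_j>K\}$. The left side does not decrease under extension. This uses one test per node, and any number of multipliers can be combined by union.
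* **Backward labels.** Let $Z_j$ consist of the labels with $T^1>\tau$ that have no completion of total cost at most $K$. A completion is usable exactly when $T$ is at most its vector of latest values. So $Z_j$ needs one test, plus $D$ for each efficient backward label whose first latest value exceeds $\tau$. This is bidirectional search.

**Proposition 1.** *In such a run, let $k_0$ tests describe $Z$.*

1) *If all labels of $Z_q$ cost at least $z^*$, some $H$ with $|H|\le DS+k_0$ has $z(H)=z^*$.*

2) *If they all cost more than $z^*$ and the optimal path is unique, there is a decisive set of at most $DS+k_0+3D(h+1)$ tests.*

**Proof.**

1) Let $Q_j$ be the union of $Z_j$ and the upper orthants of the labels retained at $j$. Monotonicity of (1) makes $Q$ a dual solution, and its bound is $z^*$. Each orthant needs $D$ tests.

2) Let the optimal path $X^*$ have nodes $j_i$ and labels $x_i^*=(T_i^*,C_i^*)$. Let $O_i$ consist of the labels $(T,C)$ at $j_i$ for which $C\le C_i^*$ and the rest of $X^*$ respects the windows when started from $T$. It is a lower orthant. Obtain $Q'$ from $Q$ by removing $O_i$ at each $j_i$.

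We claim that if $e=(j,j_i)$ is not an arc of $X^*$ and $y\in Q_j$, then $f_e(y)\notin O_i$. Suppose otherwise.

If $y$ lies above a retained label, follow the path of that label, then $e$, then the rest of $X^*$. This gives a second optimal path.

If $y\in Z_j$, then $f_e(y)\in Z_{j_i}$. Raise its cost to $C_i^*$ and follow $X^*$. This gives a label of cost $z^*$ in $Z_q$. Both cases are impossible, so the claim holds.

Along an arc of $X^*$, a label outside $O_{i-1}$ cannot extend into $O_i$. Hence $Q'$ is closed. By the claim, it contains every extension of an $x_i^*$ along an arc outside $X^*$. All labels of $Q'_q$ cost more than $z^*$.

Take the tests describing $Q'$, and $2D$ more at each $j_i$ to make $\{x_i^*\}$ a cell. A trajectory for these tests either follows $X^*$ without jumping, and has value $z^*$, or enters $Q'$ and has a larger value. Q.E.D.

## 4. WEIGHTING OF THE TESTS

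We first reduce to finitely many tests.

**Lemma 2.** *For every real affine function $v$ there is an affine function $u$, with integer coefficients of absolute value at most $(D+1)!\,W^D$, that is positive at exactly the same points of $\mathbb Z^D\cap[-W,W]^D$.*

**Proof.** Require $u(x)\ge1$ at the points where $v>0$, and $u(x)\le0$ at the others. A multiple of $v$ solves this finite linear system. It therefore has a solution determined by a nonsingular square subsystem, with the remaining coefficients zero. Multiply this solution by the absolute value of the determinant. By Cramer's rule its coefficients become determinants of order at most $D+1$, with entries bounded by $W$ and one column of zeros and ones. Q.E.D.

Let $U$ be the set of polynomials in $D$ variables, of degree at most $\Delta$, with integer coefficients in $[-2^B,2^B]$. We view $U$ as a box in $\mathbb Z^\mu$, where $\mu$ is the number of monomials. Let $\mathcal T=N\times U$.

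Until Section 8 we take $\Delta=1$, $\mu=D+1$ and $B=\lceil\log_2((D+1)!\,W^D)\rceil$. By Lemma 2, any set of tests can then be replaced by a subset of $\mathcal T$, no larger, with the same cells.

**Definition 5.** Fix $k\ge1$ and positive weights on $\mathcal T$. A trajectory is *light* if the tests that split it carry at most a fraction $1/(2k)$ of the total weight.

Put

$$r=\left\lceil 2k(h+1)\ln\!\big(2n(|U|+1)^{2\mu}\big)\right\rceil,\qquad t_0=\lceil 4k\log_2|\mathcal T|\rceil. \tag{2}$$

**Theorem 1.**

1) *Let $H$ consist of $r$ independent tests drawn with probabilities proportional to the weights. With probability at least $1/2$, every $H$-trajectory is light.*

2) *Start from unit weights. Repeat $t_0$ times: choose any light trajectory and double the weights of the tests that split it. Then, for every $H^*\subseteq\mathcal T$ with $|H^*|\le k$, one of the chosen trajectories is an $H^*$-trajectory.*

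**Proof.**

1) For $x\in\mathbb R^D$, let $U(x)=\{u\in U:u(x)>0\}$. This is the trace on $U$ of a homogeneous halfspace of $\mathbb R^\mu$. Such halfspaces have VC-dimension $\mu$, so by Sauer's lemma there are at most $(|U|+1)^\mu$ distinct traces [MATO 02].

The tests separating $x$ from $y$ at node $j$ form the set $\{j\}\times(U(x)\triangle U(y))$. There are at most $n(|U|+1)^{2\mu}$ such sets. Put $\varepsilon=1/(2k(h+1))$. The probability that $H$ misses some such set of relative weight above $\varepsilon$ is at most

$$n(|U|+1)^{2\mu}e^{-\varepsilon r}\le\tfrac12 .$$

Otherwise, each of the at most $h+1$ pairs of an $H$-trajectory is separated by relative weight at most $\varepsilon$. The trajectory is then light.

2) Each step multiplies the total weight by at most $1+1/(2k)\le2^{0.73/k}$. Suppose that $H^*$ splits all $t_0$ trajectories. One of its tests is then doubled at least $t_0/k$ times, so

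$$2^{t_0/k}\le|\mathcal T|\,2^{0.73\,t_0/k}.$$

This gives $0.27\,t_0\le k\log_2|\mathcal T|$, contrary to (2). Q.E.D.

The proof uses neither the form of the extension rule nor the integrality of the labels.

## 5. THE ALGORITHM

The input is an instance and an integer $k$.

**Step 1. Initialization.** Give each test of $\mathcal T$ weight 1, and set $t=0$.

**Step 2. Choice of the tests.** Draw a new set $H$ of $r$ independent tests according to the weights.

**Step 3. Solution of the relaxation.**

A) If there is no $H$-trajectory, return $H$. The instance is infeasible.

B) Otherwise find an $H$-trajectory of value $z(H)$. Record $H$ if this value is the largest so far.

C) If the path of this trajectory is feasible and costs $z(H)$, return it with $H$. It is optimal.

**Step 4. Update of the weights.** If the trajectory is light, double the weight of every test that splits it and increase $t$ by one.

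**Step 5. Termination.** If $t<t_0$, go to Step 2. Otherwise return the recorded set.

The set $\mathcal T$ is exponentially large. Section 7 shows how to carry out these steps without listing it.

## 6. AN EXAMPLE

The following instances show what is gained by allowing arbitrary slopes. Let $L=1$, $m\ge2$ and $R=2^m$, and give every node the window $[0,5R-1]$. The network is a chain of $2m+2$ stages of parallel arcs, written (consumption, cost).

* The first and last stages each offer $(0,10R)$, $(2R,5R)$ and $(4R,0)$.
* Stages $2,\dots,m+1$ offer $(0,0)$ and $(2^i,-2^i)$, for $i=0,\dots,m-1$ in turn.
* Stages $m+2,\dots,2m+1$ repeat these $m$ stages.

A path has totals $(2R\nu+\sigma,\ 20R-5R\nu-\sigma)$, where $\nu\in\{0,\dots,4\}$ and $0\le\sigma\le2R-2$. Feasibility forces $\nu\le2$. The optimum is $z^*=9R+1$, attained at $\nu=2$, $\sigma=R-1$.

Consider the middle node, after stage $m+1$. Let $\Phi$ be the set of labels of feasible paths to it. Let $\Psi$ be the set of its labels that have a completion of total cost below $z^*$.

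Call a test at this node a *bounding test* if it separates no two points of $\Phi$, or no two points of $\Psi$. This includes every linear inequality valid for the paths from the source, and every Lagrangian fathoming test with $K\ge z^*-1$. Dominance, backward labels and discretization of the resource use only axis-parallel tests.

**Proposition 2.** *Some set of $9(2m+3)$ tests proves the bound $z^*$. Any set that proves it, and uses only axis-parallel and bounding tests at the middle node, has at least $2^m-2$ tests.*

**Proof.** At the source take $\{o\}$. At each interior node take the three half-lines of direction $(1,-1)$ starting from the three choices of the first stage. At the sink take those starting from $(2R\nu,20R-5R\nu)$, $\nu=0,1,2$. Intersected with the sets $\Gamma_j$, these form a dual solution with bound $9R+1$. Each half-line needs three tests.

For the lower bound, put $x_s=(2R+s,\,5R-s)$ and $y_s=x_s-(0,1)$. For $0\le s\le R-1$ and $\eta\in\{-1,0,1\}$,

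$$x_s+\eta R(2,-5)\in\Phi,\qquad y_s+\eta R(2,-5)\in\Psi .$$

Indeed, each of the latter points has a completion ending at $(5R-1,9R)$. A dual solution with bound $z^*$ therefore contains $x_s$ and not $y_s$, and some test must separate them.

Now $y_s-x_s=\tfrac13(2,-5)-\tfrac23(1,-1)$. Hence, for $1\le s\le R-2$, both points lie in the convex hull of $\Phi$ and in that of $\Psi$. No bounding test separates them. An axis-parallel test separates at most one of these $R-2$ pairs. Q.E.D.

By the next theorem, our algorithm proves the optimal value of these instances in expected time polynomial in $m$.

## 7. IMPLEMENTATION AND COMPLEXITY

We use three published results.

* **(I)** An integer point of a rational polyhedron in $\mathbb R^D$ can be found, or shown not to exist, in time $g(D)$ times a fixed polynomial in the encoding length, for some function $g$ [LENS 83, KANN 87].
* **(II)** In fixed dimension, the integer points of a rational polytope can be counted in polynomial time [BARV 94].
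* **(III)** For fixed $\mu$, the arrangement of $M\ge2$ hyperplanes inside a box of $\mathbb R^\mu$ has a triangulation without new vertices, computable with $M^{O(\mu)}$ arithmetic operations. One may use the bottom-vertex triangulation [MATO 02].

The weights are stored as the list of trajectories that caused a doubling.

**Lemma 3.** *Fix $\mu$. Suppose each label $x$ of the $t$ stored trajectories is supplied with a rational halfspace of $\mathbb R^\mu$, of encoding length at most $\beta$, whose trace on $U$ is $U(x)$. Then we can compute the total weight, and draw a test exactly according to the weights, in expected time*

$$n\,(t+2)^{O(\mu)}(\beta+B+\log n)^{c},$$

*where $c$ depends only on $\mu$.*

**Proof.** We compute the weight of $\{j\}\times I$ for an integer box $I\subseteq U$. Each trajectory visits $j$ at most once, so at most $2t$ halfspaces concern $j$. Enlarge $I$ by $1/2$ on all sides and apply (III) to their boundaries.

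The relatively open simplices, of all dimensions, partition the enlarged box. On each of them, membership in every halfspace is constant, so its integer points all have the same weight. Its vertices have encoding length $O(\beta+B)$. Count its integer points by (II) and inclusion–exclusion over its faces. Summing over the simplices gives the weight of $\{j\}\times I$.

To draw a test, first choose $j$ in proportion to the weight of $\{j\}\times U$. Then repeatedly halve the current box along a longest side, choosing a half in proportion to its weight. After $O(B)$ halvings one point remains. Q.E.D.

The same lemma decides whether a trajectory is light. Add it tentatively to the list; the increase in total weight is the weight of the tests that split it.

**Theorem 2.** *Fix $L$, and consider an acyclic instance, with or without wastage. The algorithm runs in expected time*

$$O\!\left(|A|\,(2kh)^{O(L)}\,(\log nW)^{c(L)}\right),$$

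*where $c(L)$ depends only on $L$. It always returns a set $H$ of $O(kh\log nW)$ tests, and the following hold.*

1) *The bound $z(H)\le z^*$ is at least the bound of every dual solution described by at most $k$ tests.*

2) *If a decisive set of at most $k$ tests exists, then $z(H)=z^*$, and the algorithm returns an optimal path or proves infeasibility.*

**Proof.** If the algorithm stops in Step 3, both assertions follow from Lemma 1.

Suppose instead that it completes $t_0$ doublings. Let $H^*$ have at most $k$ tests. By Lemma 2 we may assume $H^*\subseteq\mathcal T$. By Theorem 1(2), in some round, with sample $H'$, the chosen trajectory is an $H^*$-trajectory. Its value is $z(H')$, so

$$z(H^*)\le z(H')\le z^*.$$

With Lemma 1, this proves 1).

If $H^*$ were decisive, these three numbers would be equal and that trajectory would follow an optimal path. The algorithm would then have stopped in Step 3C. This proves 2).

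We turn to the running time. By (2), $r=O(kh\log nW)$ and $t_0=O(k\log nW)$. By Theorem 1(1), each round stops the algorithm or increases $t$ with conditional probability at least $1/2$. The expected number of rounds is thus at most $2t_0$.

Steps 2 and 4 use Lemma 3 $O(r)$ times. Since the labels are integer points, we may take $\beta=O(\log W)$.

For Step 3, each node has $O(r^D)$ cells. Each cell is the set of integer points of a polyhedron, because $u>0$ may be written $u\ge1$. We list the nonempty cells by inserting the tests one at a time and using (I).

For each arc $e=(i,j)$, each cell at $i$ and each cell at $j$, we seek a label $y$ in the first cell with $f_e(y)$ in the second. Once we specify which term attains each maximum in (1), this is an integer program in $D$ variables. So $2^L$ applications of (I) suffice. When such a $y$ exists, we join the two cells and store it.

Every $H$-trajectory gives a path in this network of cells, starting at the cell of $o$. Conversely, such a path, its stored labels and any label of its last cell at $q$ form an $H$-trajectory. It remains to minimize $C$ over the reachable cells at $q$, by binary search and (I).

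Step 3 therefore costs $|A|\,r^{O(D)}(\log W)^{O(1)}$. Summing over the rounds gives the stated time. Q.E.D.

There is no need to know $k$. Running the algorithm for $k=1,2,4,\dots$ gives the following.

**Corollary 1.** *For fixed $L$ and acyclic networks, any valid bound $z^*\ge K$ can be proved in expected time polynomial in the input length and in the least number of tests that prove it. An optimal path, if one exists, can be found in expected time polynomial in the input length and in the size of the smallest decisive set.*

In particular, under the hypotheses of Proposition 1, the algorithm is within a polynomial of the best labeling run. This holds even when the multipliers, the threshold and the meeting point of the two directions are chosen with hindsight.

## 8. NONLINEAR RESOURCES

Now let labels be arbitrary points of $\mathbb R^D$. A *semialgebraic instance* consists of an acyclic network and

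* a set $O\subseteq\mathbb R^D$ of initial labels;
* for each arc, a relation $R_e\subseteq\mathbb R^D\times\mathbb R^D$ giving the permitted extensions;
* a set $Y\subseteq\mathbb R^D$ of final labels to be excluded, for example $\{C<K\}$.

Each is given by a Boolean formula in polynomial inequalities of degree at most $\Delta$ with integer coefficients. This allows products of resources, decreasing resources, and continuous decisions on an arc.

A *proof* is a family $Q_j\subseteq\mathbb R^D$, closed under the relations, with $O\subseteq Q_p$ and $Q_q\cap Y=\emptyset$. It has *size $(k,B)$* if it is described by at most $k$ tests of $\mathcal T$, now of degree at most $\Delta$. Closure is here required at all real points, so the next theorem does not contain Theorem 2.

We use two more published results.

* **(IV)** For a fixed number of variables, cylindrical algebraic decomposition computes in polynomial time all realizable sign vectors of a list of integer polynomials, with a real algebraic point for each [COLL 75, BASU 06].
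* **(V)** Consider an integer polynomial evaluated at a fixed number of real algebraic numbers. A nonzero value has absolute value at least $2^{-P}$, where $P$ is polynomial in the degrees and coefficient lengths involved. Such numbers can be approximated to $b$ bits in time polynomial in $b$ and their encoding length [BASU 06].

**Theorem 3.** *Fix $D$ and $\Delta$. Given an acyclic semialgebraic instance and integers $k,B\ge1$, a randomized algorithm either returns a proof or correctly reports that no proof of size $(k,B)$ exists. Its expected time is polynomial in $k$, $B$ and the input length. A returned proof has size $(O(kh(B+\log n)),\,B)$.*

**Proof.** In the definition of a trajectory, now require $x_0\in O$, $(y_{i-1},x_i)\in R_{e_i}$ and $y_g\in Y$. The argument of Lemma 1 shows that $H$ describes a proof exactly when there is no $H$-trajectory. In that case the reachable cells form one.

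Run the algorithm of Section 5, with Step 3 returning this proof if it exists and otherwise choosing any $H$-trajectory. Theorem 1 applies unchanged. After $t_0$ doublings, every set of at most $k$ tests admits a trajectory, so the negative report is correct. The expected number of rounds is at most $2t_0$.

To implement Step 3, apply (IV) for each arc $e=(i,j)$, in the $2D$ variables $(y,x)$. The list consists of the polynomials of $R_e$, the tests at $i$ applied to $y$, and the tests at $j$ applied to $x$. This gives all pairs of cells joined by $R_e$, each with a witness $(y,x)$. Treat $O$ and $Y$ similarly. A graph search then yields the reachable cells or a trajectory with algebraic labels.

It remains to supply the rational halfspaces for Lemma 3. Let $x$ be one of these labels. By (V), compute a rational $\gamma>0$ of polynomial length such that every $u\in U$ has $u(x)=0$ or $|u(x)|\ge\gamma$. Approximate the vector of monomials of $x$ by a rational vector $v$, within $\gamma/(3\mu2^B)$ in each coordinate. Then $|u\cdot v-u(x)|\le\gamma/3$ for all $u\in U$, and so

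$$U(x)=\{u\in U:\ u\cdot v>\gamma/2\}.$$

The polynomials given to (IV) always come from the instance or from $U$. Their coefficient lengths, and hence the bound on $\beta$, do not grow from one round to the next. Every round therefore takes expected polynomial time. Q.E.D.

## 9. LIMITS OF THE RESULT

### The number of resources

Theorem 2 gives a time bound of the form $g(L)(k+|A|+W)^{O(L)}$. The order of this exponent cannot be reduced.

**Proposition 3.** *Under the randomized Exponential Time Hypothesis, no algorithm solves all instances having a decisive set of $k$ tests in expected time $g(L)(k+|A|+W)^{o(L)}$, for any computable $g$.*

**Proof.** Take a simple graph on the vertices $1,\dots,M$, in which we seek a clique of size $s$. Put $L=2s$ and $W=M$. All costs are zero, and windows are $[0,M]$ unless specified.

For $i=1,\dots,s$, a stage chooses a vertex $v$ by consuming $v$ units of resource $2i-1$ and $M-v$ units of resource $2i$.

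Then, for each pair $i<i'$, a stage without consumption offers one intermediate node for each ordered edge $(v,v')$. This node has upper limits $v,\ M-v,\ v',\ M-v'$ on the four resources of $i$ and $i'$. It can be visited exactly when $v$ and $v'$ were the vertices chosen.

A feasible path exists exactly when there is a clique of size $s$. A set of $2nDW$ axis-parallel tests makes every cell a single label, and is therefore decisive. The supposed algorithm would solve the clique problem in time $g'(s)M^{o(s)}$, which the hypothesis excludes [CHEN 06]. Q.E.D.

### Finding the path

Given numbers $w_1,\dots,w_m$ and a target $b$, form the *subset sum chain*. Stage $i$ offers $(0,0)$ and $(w_i,-w_i)$, and all windows are $[0,b]$.

The sets $\{C+T\ge0\}$ prove the bound $-b$ with $m+1$ tests. This is the optimal value whenever $b$ is a subset sum. If $z(H)=z^*$ were enough to find an optimal path in expected time polynomial in $|H|$ and the input length, we would have NP = RP. Theorem 2(2) thus needs some further condition, such as decisiveness.

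### Periodic tests

One might also allow tests of the form $T\bmod P\le\rho$. Extending Theorem 2 to them would solve a form of the approximate common divisor problem, whose hardness is a cryptographic assumption [CHEO 15]. The use of cryptography against proof search goes back to [KRAJ 98].

**Proposition 4.** *Suppose that, for $L=1$, a valid bound at least that of every dual solution with $k$ linear or periodic tests can be computed in expected time polynomial in $k$ and the input length. Let $2^m\ge X$. Then the following inputs $w_1,\dots,w_m\in\{0,\dots,X-1\}$ can be distinguished in randomized polynomial time with advantage at least $1/(4m)$:*

a) *independent uniform numbers;*

b) *numbers with residues at most $\rho$ modulo an unknown $P$, where $16m(m\rho+1)\le P\le X$.*

**Proof.** Draw $b$ uniformly from $\{0,\dots,mX-1\}$. Run the supposed algorithm on the subset sum chain with $k=3(m+1)$, for at most $8m$ times its expected time bound. Accept if it returns a bound above $-b$.

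In case b), the sets $\{C=-T,\ T\bmod P\le i\rho\}$ after stage $i$ form a dual solution. Its bound exceeds $-b$ unless $b\bmod P\le m\rho$. This exception has probability at most $2(m\rho+1)/P\le1/(8m)$. Allowing for the time limit, we accept with probability at least $1-1/(4m)$.

In case a), two independent uniform subsets have equal sums with probability at most $2^{-m}+1/X\le2/X$. For fixed $w$, the number of distinct subset sums is at least the reciprocal of the collision probability. By Jensen's inequality its expectation is at least $X/2$. So $b$ is a subset sum with probability at least $1/(2m)$, and we then cannot accept. Q.E.D.

## 10. CONCLUSION

On acyclic networks with a fixed number of resources, a bound that has a short polyhedral proof can be proved quickly. The same holds over the reals for semialgebraic proofs of fixed degree. The multipliers, breakpoints and case distinctions of such a proof need not be supplied, since the algorithm finds adequate ones itself. The theorems do not assert that short proofs always exist.

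The result is theoretical. The polynomials are large, and we have run no numerical tests. Two questions remain open: whether the dependence on $h$ can be removed for networks with cycles, and whether the prices of a column generation master problem can be found together with a short polyhedral proof for them.
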